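# A memory threshold for training quantum reservoirs with a single shot per time step

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Training fits the linear readout of a memoryless quantum device from $n$ single shots with error of order $1/n$. We determine how far this law extends to reservoirs with memory, trained on one run of $n$ steps. We assume independent inputs from a known ensemble, a fixed number of outcomes, a bounded target of finite memory, forgetting at rate $\lambda$, and a feature Gram matrix bounded below by $\gamma$. Every nontrivial ensemble has a critical rate $\lambda_c<1$, given by a frame potential minimized over reference states. Below $\lambda_c$, a streaming method attains excess error $O(1/n)$ for any reservoir dimension. Above $\lambda_c$, for every sufficiently small $\gamma$, all methods are polynomially slower in the worst case, already on reservoirs of $O(\log n)$ qubits. We find the optimal exponent exactly in the limit $\gamma\to0$. For Haar-random qubits $\lambda_c=(3/4)^{1/4}\approx0.93$, whereas Online Training on a window of past inputs loses the worst-case $1/n$ law for every $\lambda>1/2$, whatever the window length.

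## I. Introduction

A temporal quantum reservoir receives a stream of inputs and is measured at every step. Its outcome probabilities depend on the input history, and a trained linear readout turns them into predictions [1–4]. These probabilities are normally estimated by replaying the input stream many times.

For memoryless devices, repetition is unnecessary. Least squares with few shots per state has an error floor [5], but the Online Training (OT) of Romancino et al. [6] removes it, and gives leading error $V_{\rm OT}/n$ from $n$ states measured once each. That work ends by asking whether the advantage survives in reservoirs with memory.

Here we answer this question for independent inputs and exponentially forgetting reservoirs with well-conditioned features. The floor can always be removed. The worst-case $1/n$ law, however, holds below a critical memory and fails above it, once the conditioning parameter is small enough. A finite-dimensional convex program gives the threshold and the limiting exponent for every input ensemble. We also show that, for 2-design inputs, the direct extension of OT loses the law well before the threshold.

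The obstacle is that the Gram matrix of the features is quadratic in an unknown function of the history. Quadratic functionals have a classical "elbow" in their estimation rate [7, 8]. We borrow its two basic tools, split-sample estimation and randomly perturbed alternatives. Sample splitting is also a standard remedy for the bias of two-stage least squares [9]. In reservoir computing, noise-free capacities have been obtained from repeated trials [10] and from Wiener–Volterra coefficients [11]. We know of no earlier minimax rate for single-run training.

The new part of the analysis is a sharp count of the functions of the history that a quantum reservoir can hide from the learner. It was known that nonclassical product inputs damp the high-degree terms of bounded observables [12, 13]. We optimize this damping over a reference state, and use the optimality condition to build an observable that saturates the bound. For classical inputs, the resulting threshold involves the $2/3$-norm familiar from identity testing [14].

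Section II sets up the model, Sec. III states the results, and Sec. IV evaluates them for common ensembles. All proofs are in the Supplemental Material.

## II. Temporal quantum linear regression

### A. Reservoirs with fading memory

*General setup —* The inputs $\rho_t$, $t\in\mathbb Z$, are independent states on $A=\mathbb C^d$ drawn from a known ensemble $\nu$. We assume that $\nu$ is not a single state. We also take its mean $\bar\rho$ to be invertible, which is arranged by restricting to its support.

A reservoir has a memory $R$ of arbitrary finite dimension and an unknown quantum instrument $\{\mathcal I_a\}_{a=1}^{n_{\rm out}}$ from $RA$ to $R$. At step $t$ it absorbs one copy of $\rho_t$ and emits an outcome $a_t$. Measurement backaction is thus included.

*Forgetting —* Let $\Lambda=\sum_a\mathcal I_a$, and let $\Lambda^{(k)}$ be the channel from $RA^{\otimes k}$ to $R$ describing $k$ steps. Following the notion of a forgetful channel [15], we fix $C_0\ge1$ and $0<\lambda<1$ and require

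$$
\tfrac12\big\|(\Lambda^{(k)}\otimes{\rm id})(X-X')\big\|_1\le C_0\lambda^k\qquad(k\ge0). \tag{1}
$$

Here $X,X'$ are any states of the memory, the $k$ inputs and an auxiliary system with ${\rm Tr}_RX={\rm Tr}_RX'$. A reservoir whose memory is reset with probability $1-\lambda$ after each step, as in Ref. [2], satisfies Eq. (1) with $C_0=1$.

*Features —* By Eq. (1), the input history determines an outcome-averaged memory state $\tau_t$. The feature vector $\boldsymbol p_t$ has entries

$$
p_{t,a}={\rm Tr}\,\mathcal I_a(\tau_{t-1}\otimes\rho_t)=\Pr[a_t=a\mid\rho_t,\rho_{t-1},\dots].
$$

These are the frequencies that infinitely many replays would give. We work in the stationary regime.

### B. Error of a trained readout

The target $y_t$ is a known function of the last $\ell$ inputs, with $|y_t|\le1$. As in Ref. [6], a readout $\boldsymbol w$ is tested on exact probabilities:

$$
{\rm MSE}^{(\infty)}(\boldsymbol w)=\mathbb E(\boldsymbol w^T\boldsymbol p_t-y_t)^2.
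$$

Put $G=\mathbb E[\boldsymbol p_t\boldsymbol p_t^T]$ and $\boldsymbol b=\mathbb E[y_t\boldsymbol p_t]$, and assume $G\succeq\gamma I$ with $\gamma>0$. The ideal readout is $\boldsymbol w_{\rm ex}=G^{-1}\boldsymbol b$. A reservoir need not reproduce its target exactly, so the error due to training is the excess

$$
\mathcal E(\boldsymbol w)={\rm MSE}^{(\infty)}(\boldsymbol w)-{\rm MSE}^{(\infty)}(\boldsymbol w_{\rm ex})=(\boldsymbol w-\boldsymbol w_{\rm ex})^TG(\boldsymbol w-\boldsymbol w_{\rm ex}).
$$

The training data are one record $(\rho_t,a_t)_{t=1}^n$, with the inputs known classically. The minimax error is

$$
\mathcal R_n(\lambda,\gamma)=\inf_{\widehat{\boldsymbol w}}\ \sup\ \mathbb E\,\mathcal E(\widehat{\boldsymbol w}).
$$

The infimum covers all training rules, including biased and randomized ones. The supremum covers all *admissible* reservoirs, meaning those with $n_{\rm out}$ outcomes that satisfy Eq. (1) and $G\succeq\gamma I$.

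Throughout, $c,C,n_0$ are positive constants that may change between occurrences. They depend on $\nu,\lambda,C_0,n_{\rm out}$ and the target, but not on $n$, $\gamma$ or the dimension of $R$.

## III. The memory threshold

### A. A frame potential for the inputs

Write $\langle X,Y\rangle={\rm Tr}(XY)$ for Hermitian operators. For an invertible state $\sigma$, define the rescaled frame operator

$$
\mathcal F_\sigma(X)=\mathbb E_{\rho\sim\nu}\big[\langle\tilde\rho,X\rangle\tilde\rho\big],\qquad\tilde\rho=\sigma^{-1/4}\rho\,\sigma^{-1/4}.
$$

For $q\ge1$, the optimized frame potential is

$$
\Phi_q=\min_\sigma{\rm Tr}\,\mathcal F_\sigma^{\,q}. \tag{2}
$$

The results are expressed through

$$
\lambda_c=\Phi_2^{-1/4},\qquad q_\lambda=\min\{q\ge1:\lambda^{2q}\Phi_q\le1\},\qquad\alpha(\lambda)=\min\Big\{1,\frac4{2+q_\lambda}\Big\}. \tag{3}
$$

Appendix A shows that these are well defined and that $\lambda_c<1$. It also shows that $q_\lambda-2$ has the same sign as $\lambda-\lambda_c$.

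### B. Split-record training

*Choice of test functions —* Set $q=q_\lambda$ and let $\sigma$ attain Eq. (2). Let $B_j$ be orthonormal Hermitian eigenoperators of $\mathcal F_\sigma$ for its nonzero eigenvalues $\kappa_j$. The functions $\varphi_j(\rho)=\kappa_j^{-1/2}\langle B_j,\tilde\rho\rangle$ are orthonormal in $L^2(\nu)$. For a word $J=(j_1,\dots,j_k)$, write $\kappa_J$, $B_J$ and $\varphi_J$ for the corresponding products and tensor products. Let $\{\chi_i\}$ be an orthonormal basis, in $L^2(\nu)$, of the mean-zero linear functions of $\rho$.

The vector $\boldsymbol z_t$ consists of the constant $1$ and all functions

$$
\chi_i(\rho_{t-k})\,\varphi_J(\rho_{t-k+1},\dots,\rho_t)\quad\text{with}\quad|J|=k\ge0,\quad\lambda^{2k}\kappa_J\ge\delta, \tag{4}
$$

where $\delta=n^{-2/(2+q)}$. The factor $\lambda^{2k}$ accounts for forgetting, and $\kappa_J$ for the damping by the input ensemble.

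*The readout —* Take the two time blocks $I_1=(n/4,n/2]$ and $I_2=(3n/4,n]$. With $\boldsymbol e_a$ the standard basis vectors, compute

$$
\widehat{\boldsymbol M}_r=\frac1{|I_r|}\sum_{t\in I_r}\boldsymbol z_t\boldsymbol e_{a_t}^T,\qquad
\widehat{\boldsymbol b}=\frac1{|I_1|}\sum_{t\in I_1}y_t\boldsymbol e_{a_t},\qquad
\widehat G=\frac{\widehat{\boldsymbol M}_1^T\widehat{\boldsymbol M}_2+\widehat{\boldsymbol M}_2^T\widehat{\boldsymbol M}_1}2 .
$$

Return $\widehat{\boldsymbol w}=\widehat G^{-1}\widehat{\boldsymbol b}$ if $\widehat G\succeq\gamma I/2$, and $0$ otherwise. These sums can be accumulated in one pass while keeping only the last $O(\ln n)$ inputs.

**Theorem 1.** For every admissible reservoir and $n\ge n_0$, split-record training satisfies

$$
\mathbb E\,\mathcal E(\widehat{\boldsymbol w})\le\frac C{\gamma^3}\Big(\frac1n+n^{-4/(2+q_\lambda)}\ln^3n\Big).
$$

At fixed $\gamma$, the error therefore vanishes for every $\lambda<1$ and is $O(1/n)$ for $\lambda<\lambda_c$.

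### C. A lower bound for all methods

The lower bounds need only two outcomes and the simplest target, a linear function of the current input:

$$
n_{\rm out}=2,\qquad y_t=h(\rho_t)={\rm Tr}(\mathcal O\rho_t),\qquad\|\mathcal O\|\le1,\quad\mathbb Eh=0,\quad V=\mathbb Eh^2>0. \tag{5}
$$

**Theorem 2.** In the setting of Eq. (5), let $0<\gamma\le V/128$ and $n\ge n_0$. Then $\mathcal R_n(\lambda,\gamma)\ge c/n$. If $\lambda\ge\lambda_c$, then also

$$
\mathcal R_n(\lambda,\gamma)\ge n^{-4/(2+q_\lambda)-C\sqrt\gamma}\,(\ln n)^{-C}.
$$

Both bounds hold already for reservoirs of $O(\ln n)$ qubits that are reset with probability $1-\lambda$ per step.

*The transition —* In this setting, the two theorems give the following.

- For $\lambda<\lambda_c$ and fixed $\gamma\le V/128$, the minimax error is $\Theta(1/n)$.
- For $\lambda>\lambda_c$ and every sufficiently small fixed $\gamma$, it exceeds $1/n$ by a power of $n$.
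- For every $\lambda$, the upper and lower limits of $-\ln\mathcal R_n/\ln n$ both tend to $\alpha(\lambda)$ as $\gamma\to0$. With $\gamma=1/\ln^2n$, we have $\mathcal R_n=n^{-\alpha(\lambda)}$ up to powers of $\ln n$.

*When the threshold disappears —* The slow rate requires both a single run and a target that is not known to be exactly representable.

**Proposition 1.** Fix $\lambda<1$ and $\gamma>0$. Error $O(1/n)$ is attainable uniformly over admissible reservoirs in either of two cases: (a) the same input stream is run twice, independently; (b) the reservoir is promised to satisfy ${\rm MSE}^{(\infty)}(\boldsymbol w_{\rm ex})=0$.

### D. Comparison with Online Training

The direct extension of OT treats the window $x_t=\rho_{t-k+1}\otimes\dots\otimes\rho_t$ as the training state. We use its two-stage least-squares form [6, App. E] and give it the inputs before time $1$ for free.

Let $\Pi_k$ project $\mathbb R^n$ onto the space of vectors $({\rm Tr}\,Mx_t)_{t=1}^n$ with $M$ Hermitian. Let $\widehat{\boldsymbol P}$ have columns $\boldsymbol e_{a_t}$. The readout is $\widehat{\boldsymbol w}_{\rm OT}=(\Pi_k\widehat{\boldsymbol P}^T)^+\boldsymbol y$.

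**Theorem 3.** In the setting of Eq. (5), let $\nu$ be a pure-state 2-design, $\lambda>1/d$ and $\gamma\le V/128$. For every $n\ge n_0$ and every window length $k\ge1$, some admissible reservoir has

$$
\mathbb E\,\mathcal E(\widehat{\boldsymbol w}_{\rm OT})\ge\frac{c\,n^{-\alpha_{\rm OT}}}{\ln^4n},\qquad\alpha_{\rm OT}=\frac{2\ln(1/\lambda)}{\ln(d/\lambda)}<1 .
$$

A short window misses part of the memory, and a long one fits shot noise. For Haar-random qubits at $\lambda=0.9$, the worst-case error of windowed OT decays no faster than $n^{-0.27}$. Split-record training achieves $1/n$ on the same data.

## IV. Dependence on the input ensemble

*Thresholds —* The following values are derived in Appendix A. The last row is the encoding of Ref. [1], evaluated by minimizing an explicit function of one variable.

| Input ensemble | Frame potential | $\lambda_c$ |
|---|---|---|
| Orthogonal pure states with probabilities $\nu_i$ | $\Phi_q=\big(\sum_i\nu_i^{q/(q+1)}\big)^{q+1}$ | $\big(\sum_i\nu_i^{2/3}\big)^{-3/4}$ |
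| $d$ equiprobable orthogonal pure states | $\Phi_q=d$ | $d^{-1/4}$ |
| Pure-state 2-design, such as Haar | $\Phi_q=1+(d^2-1)(d+1)^{-q}$ | $\big(\frac{d+1}{2d}\big)^{1/4}$ |
| $\sqrt{1-u}\,\lvert0\rangle+\sqrt u\,\lvert1\rangle$, $u$ uniform in $[0,1]$ | $\Phi_2\approx1.259$ | $\approx0.944$ |

Among pure-state ensembles with $\bar\rho=I/d$, 2-designs have the largest threshold. Theirs exceeds $2^{-1/4}$ in every dimension, while the threshold for equiprobable classical inputs tends to zero with $d$.

*Long memory —* Let $T=1/\ln(1/\lambda)$ be the memory time. Above threshold, equiprobable classical inputs give $\alpha=8s/(4s+1)$ with $s=1/(T\ln d)$. This is the classical elbow exponent at smoothness $s$ [7]. As $T\to\infty$, Eq. (3) gives

$$
\alpha\sim\frac8{T\ln d}\quad\text{(equiprobable classical)},\qquad\alpha\sim\frac{4\ln(d+1)}{\ln T}\quad\text{(2-design)}.
$$

At $\lambda=0.99$, for example, $\alpha\approx0.11$ for random bits and $\alpha\approx0.74$ for Haar-random qubits.

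## V. Conclusions

For independent inputs and admissible reservoirs, single-shot training has no error floor at any forgetting rate. Whether it keeps the $1/n$ law for all fixed $\gamma$ is decided, away from the critical point, by whether $\lambda^4\Phi_2$ is below or above one. A second run restores the law at every rate.

These are worst-case statements, and the hard reservoirs grow logarithmically with $n$. They do not describe the limit $n\to\infty$ for one fixed device. We have also not determined the exact exponent at fixed $\gamma$ above threshold, or the logarithmic factors at $\lambda_c$. The term $C\sqrt\gamma$ in Theorem 2 arises because our reservoir loses an input when it measures it. Whether a learner can exploit this disturbance remains open.

## References

[1] K. Fujii and K. Nakajima, Phys. Rev. Applied **8**, 024030 (2017).

[2] J. Chen, H. I. Nurdin, and N. Yamamoto, Phys. Rev. Applied **14**, 024065 (2020).

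[3] P. Mujal et al., npj Quantum Inf. **9**, 16 (2023).

[4] F. Hu et al., *Overcoming the coherence time barrier in quantum machine learning on temporal data*, arXiv:2312.16165.

[5] G. Lo Monaco et al., *Who can sample forever? Shot noise effects in quantum linear regression*, arXiv:2610.12015.

[6] A. Romancino et al., *How to train quantum models with a single shot per state*, arXiv:2611.35093.

[7] P. J. Bickel and Y. Ritov, Sankhyā A **50**, 381 (1988).

[8] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, Electron. J. Stat. **3**, 1305 (2009).

[9] J. D. Angrist and A. B. Krueger, J. Bus. Econ. Stat. **13**, 225 (1995).

[10] A. M. Polloreno, *Innovation capacity of dynamical learning systems*, arXiv:2601.07257.

[11] S. Kotoku et al., *Reconstructing the information processing capacity of physical systems from noisy observations*, arXiv:2609.11268.

[12] H.-Y. Huang, S. Chen, and J. Preskill, PRX Quantum **4**, 040337 (2023).

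[13] S. Chen et al., *Predicting quantum channels over general product distributions*, arXiv:2409.03684.

[14] G. Valiant and P. Valiant, SIAM J. Comput. **46**, 429 (2017).

[15] D. Kretschmann and R. F. Werner, Phys. Rev. A **72**, 062323 (2005).

[16] T. Ando, Linear Algebra Appl. **26**, 203 (1979).

[17] I. A. Ibragimov, Theory Probab. Appl. **7**, 349 (1962).

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Ch. 11.

[19] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

# Supplemental Material

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. For functions of the inputs, norms and inner products are those of $L^2$.

## Appendix A: The frame potential

We first establish the properties of Eq. (2), and then evaluate the examples.

### 1. General properties

**Proposition A1.**

(i) ${\rm Tr}\,\mathcal F_\sigma^q$ is convex in $\sigma$ and attains its minimum at an invertible state.

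(ii) $\Phi_q^{1/q}$ is continuous and strictly decreasing in $q$, and $1<\Phi_q\le d^2$.

(iii) At a minimizer, the probabilities $\pi_j=\kappa_j^q/\Phi_q$ satisfy

$$
\sum_j\pi_jB_j^2=\sigma. \tag{A1}
$$

*Proof.* The nonzero spectrum of $\mathcal F_\sigma$ is that of the integral operator on $L^2(\nu)$ with kernel ${\rm Tr}(\sigma^{-1/2}\rho\,\sigma^{-1/2}\rho')$. It is also the nonzero spectrum of $\mathcal F^{1/2}\mathcal L_\sigma\mathcal F^{1/2}$, where $\mathcal F(X)=\mathbb E[\langle\rho,X\rangle\rho]$ and $\mathcal L_\sigma(X)=\sigma^{-1/2}X\sigma^{-1/2}$.

(i) The map $(X,Y)\mapsto X^{1/2}\otimes Y^{1/2}$ is jointly operator concave [16], and inversion is operator convex and decreasing. Hence $\mathcal L_\sigma$ is operator convex in $\sigma$. The function ${\rm Tr}(\cdot)^q$ is convex and increasing on positive operators, which proves convexity. Moreover,

$$
{\rm Tr}\,\mathcal F_\sigma\ge\|\mathbb E\tilde\rho\|_2^2\ge\|\bar\rho^{-1}\|^{-2}\,{\rm Tr}\,\sigma^{-1}.
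$$

This diverges at the boundary of the state space, so the minimum is attained inside.

(ii) The operator $\sigma^{1/2}$ is a unit vector with $\langle\sigma^{1/2},\mathcal F_\sigma(\sigma^{1/2})\rangle=1$. The rank of $\mathcal F_\sigma$ is at least two, because $\nu$ is not a single state. Thus $\Phi_q>1$, and the Schatten norm $\|\mathcal F_\sigma\|_q$ decreases strictly with $q$. Evaluating at a minimizer gives strict monotonicity of $\Phi_q^{1/q}$. Continuity follows from

$$
\|\mathcal F_\sigma\|_{q'}\le\|\mathcal F_\sigma\|_q\le d^{2/q-2/q'}\|\mathcal F_\sigma\|_{q'}\qquad(q\le q').
$$

For $\sigma=\bar\rho$, the kernel is nonnegative and integrates to one in each variable. The Schur test gives $\|\mathcal F_{\bar\rho}\|\le1$, so $\Phi_q\le d^2$.

(iii) For Hermitian $H$ and small $\epsilon$, put $Y_\epsilon=\sigma^{-1/4}(I+\epsilon H)\sigma^{-1/4}$ and $\sigma_\epsilon=Y_\epsilon^{-2}/{\rm Tr}\,Y_\epsilon^{-2}$. The kernel for $\sigma_\epsilon$ is $({\rm Tr}\,Y_\epsilon^{-2})\langle\tilde\rho,\mathcal N_\epsilon(\tilde\rho')\rangle$, where $\mathcal N_\epsilon(X)=(I+\epsilon H)X(I+\epsilon H)$. Therefore

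$$
{\rm Tr}\,\mathcal F_{\sigma_\epsilon}^q=({\rm Tr}\,Y_\epsilon^{-2})^q\ {\rm Tr}\big(\mathcal F_\sigma^{1/2}\mathcal N_\epsilon\mathcal F_\sigma^{1/2}\big)^q .
$$

The derivative at zero is $-2q\Phi_q{\rm Tr}(H\sigma)+2q\sum_j\kappa_j^q{\rm Tr}(HB_j^2)$. It vanishes for every $H$, which is Eq. (A1). ∎

Part (ii) proves the claims following Eq. (3). It also gives $\lambda^{2q_\lambda}\Phi_{q_\lambda}=1$ whenever $q_\lambda>1$.

Both main bounds use the following expansion. Write $\sigma_k=\sigma^{\otimes k}$. For Hermitian $M$ on $A^{\otimes k}$, almost surely

$$
{\rm Tr}(M\,\rho_1\otimes\dots\otimes\rho_k)=\sum_{|J|=k}\sqrt{\kappa_J}\,M_J\,\varphi_J,\qquad M_J=\langle B_J,\sigma_k^{1/4}M\sigma_k^{1/4}\rangle. \tag{A2}
$$

The Bessel and Cauchy–Schwarz inequalities give

$$
\sum_JM_J^2\le{\rm Tr}(\sigma_k^{1/2}M\sigma_k^{1/2}M)\le{\rm Tr}(\sigma_kM^2)\le\|M\|^2. \tag{A3}
$$

### 2. Examples

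By convexity, $\sigma$ may be averaged over any compact group of unitaries that preserves the second moment of $\nu$.

*Orthogonal states.* We may take $\sigma$ diagonal, with entries $s_i$. The eigenvalues are then $\nu_i/s_i$, and $\sum_i(\nu_i/s_i)^q$ is smallest at $s_i\propto\nu_i^{q/(q+1)}$.

*2-designs.* We may take $\sigma=I/d$. Then $\mathcal F_\sigma(X)=(X+I\,{\rm Tr}X)/(d+1)$, with eigenvalue $1$ once and eigenvalue $1/(d+1)$ with multiplicity $d^2-1$.

Now take any pure-state ensemble with mean $I/d$, and any $\sigma$. The operator $Y=\mathbb E[\tilde\rho\otimes\tilde\rho]$ is supported on the symmetric subspace, and ${\rm Tr}\,Y\ge({\rm Tr}\,\sigma^{-1/2}/d)^2\ge d$. Hence ${\rm Tr}\,\mathcal F_\sigma^2={\rm Tr}\,Y^2\ge2d/(d+1)$, which is the 2-design value.

*Amplitude encoding.* The ensemble is invariant under the bit flip, so we may take $\sigma=(1-r)|+\rangle\langle+|+r|-\rangle\langle-|$. The Bloch coordinates have $\mathbb Ex=\pi/4$, $\mathbb Ex^2=2/3$, $\mathbb Ez^2=1/3$ and $\mathbb Ez=\mathbb Exz=0$. This gives

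$$
{\rm Tr}\,\mathcal F_\sigma^2=\Big(\frac{10+3\pi}{24(1-r)}\Big)^2+\Big(\frac{10-3\pi}{24r}\Big)^2+\frac1{24r(1-r)} .
$$

The minimum is approximately $1.259$, at $r\approx0.15$.

## Appendix B: Error of split-record training

We control the correlations in the record, then the truncation in Eq. (4), and finally combine the two.

### 1. Correlations

**Lemma B1.** Let $Z_t=(\rho_t,a_t)$.

(i) Conditioning on an event determined by $(Z_s)_{s\le t}$ changes the law of $(Z_s)_{s>t+g}$ by at most $C_0\lambda^g$ in total variation.

(ii) If $U_t=U(Z_{t-k+1},\dots,Z_t)$, the average of $N$ consecutive $U_t$ has variance at most $Ck\,\mathbb EU_t^2/N$.

*Proof.* Conditioning changes the memory state at time $t$ and leaves the later inputs independent of it. After $g$ further steps, averaged over their inputs and outcomes, Eq. (1) bounds the change in the memory by $C_0\lambda^g$. This proves (i).

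Ibragimov's inequality [17] states that a uniform mixing coefficient $\phi$, as in (i), implies $|{\rm Cov}(U,U')|\le2\sqrt\phi\,\|U\|\|U'\|$. Apply it at lags of at least $k$, and apply Cauchy–Schwarz at shorter lags. The covariances sum to at most $\big(2k-1+4\sum_{g\ge0}\sqrt{C_0\lambda^g}\big)\mathbb EU_t^2$, which proves (ii). ∎

### 2. Truncation

The functions in Eq. (4), together with the constant, are orthonormal. For different $k$ this holds because the oldest factor has mean zero. Let $n_z$ be their number, $L$ the longest window they use, and $\Pi$ the $L^2$ projector onto their span. Write $p_a$ for $p_{t,a}$, and define

$$
\Delta_{k,a}=\mathbb E[p_a\mid\rho_{t-k},\dots,\rho_t]-\mathbb E[p_a\mid\rho_{t-k+1},\dots,\rho_t].
$$

Then $p_a=\mathbb Ep_a+\sum_{k\ge0}\Delta_{k,a}$ is an orthogonal decomposition.

**Lemma B2.** We have $\|\Delta_{k,a}\|\le C\lambda^k$. For $0<\delta\le1/2$,

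$$
L\le C\ln(1/\delta),\qquad n_z\le CL\delta^{-q},\qquad\|(1-\Pi)p_a\|^2\le C\delta\ln(1/\delta).
$$

*Proof.* We have $\lambda^{2q}\sum_j\kappa_j^q\le1$ with at least two nonzero terms, so $\lambda^2\max_j\kappa_j<1$. This bounds $L$. The number of retained words of length $k$ is at most

$$
\sum_{|J|=k}(\lambda^{2k}\kappa_J/\delta)^q=\delta^{-q}(\lambda^{2q}\Phi_q)^k\le\delta^{-q},
$$

which bounds $n_z$.

Each conditional expectation in $\Delta_{k,a}$ is the outcome probability of a reservoir started in $\bar\tau=\mathbb E\tau_t$ at the beginning of the corresponding window. Hence $\Delta_{k,a}={\rm Tr}(D\,\rho_{t-k}\otimes\dots\otimes\rho_t)$, where $D$ is a difference of two effects.

To bound $D$, let $k\ge1$ and let $Y$ be any state on $A^{\otimes(k+1)}$, possibly entangled. After the first input, the two experiments are in the states $(\Lambda\otimes{\rm id})(\bar\tau\otimes Y)$ and $\bar\tau\otimes{\rm Tr}_1Y$. These agree once $R$ is traced out. Apply Eq. (1) to the next $k-1$ steps, with the last input as the auxiliary system. This gives $|{\rm Tr}\,DY|\le C_0\lambda^{k-1}$. Thus $\|D\|\le C_0\lambda^{k-1}$, which also holds trivially for $k=0$.

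The function $\Delta_{k,a}$ has mean zero in its oldest input, so

$$
\Delta_{k,a}=\sum_i\chi_i(\rho_{t-k})\,{\rm Tr}(D_i\,\rho_{t-k+1}\otimes\dots\otimes\rho_t),\qquad D_i=\mathbb E\big[\chi_i(\rho)\,{\rm Tr}_1((\rho\otimes I)D)\big].
$$

Here $\|D_i\|\le\mathbb E|\chi_i|\,\|D\|\le\|D\|$. Omitted words have $\kappa_J<\delta\lambda^{-2k}$. By Eqs. (A2) and (A3), they carry squared norm at most $d^2\delta\lambda^{-2k}\|D\|^2\le C\delta$. They also carry at most $\|\Delta_{k,a}\|^2\le C\lambda^{2k}$. Summing $C\min\{\delta,\lambda^{2k}\}$ over $k$ completes the proof. ∎

### 3. Proof of Theorem 1

*Reduction to moment estimates.* We have $\|G\|\le1$, $\|\boldsymbol w_{\rm ex}\|\le\gamma^{-1/2}$ and $\|\widehat{\boldsymbol b}\|\le1$. If $\widehat G\succeq\gamma I/2$, then

$$
\widehat{\boldsymbol w}-\boldsymbol w_{\rm ex}=\widehat G^{-1}\big[(\widehat{\boldsymbol b}-\boldsymbol b)-(\widehat G-G)\boldsymbol w_{\rm ex}\big]. \tag{B1}
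$$

Otherwise $\|\widehat G-G\|>\gamma/2$ and the error is $\mathcal E(0)\le1$. In both cases $\mathcal E(\widehat{\boldsymbol w})\le9\gamma^{-2}$ and

$$
\mathcal E(\widehat{\boldsymbol w})\le8\gamma^{-3}\big(\|\widehat{\boldsymbol b}-\boldsymbol b\|^2+\|\widehat G-G\|^2\big). \tag{B2}
$$

For large $n$ we have $L,\ell\le n/8$. By Lemma B1(i), the data used in the two blocks are then within total variation $C\lambda^{n/8}$ of being independent. We treat them as independent, which changes the expected error by at most $C\gamma^{-2}\lambda^{n/8}$. Lemma B1(ii) gives $\mathbb E\|\widehat{\boldsymbol b}-\boldsymbol b\|^2\le C/n$.

*The Gram matrix.* Write column $a$ of $\widehat{\boldsymbol M}_r$ as $\boldsymbol m_a+\boldsymbol\xi_a^{(r)}$, where $\boldsymbol m_a=\mathbb E[\boldsymbol z_tp_a]$ is its mean. Before symmetrization, the error in entry $(a,a')$ is

$$
-\langle(1-\Pi)p_a,(1-\Pi)p_{a'}\rangle+\boldsymbol m_a^T\boldsymbol\xi_{a'}^{(2)}+\boldsymbol m_{a'}^T\boldsymbol\xi_a^{(1)}+\boldsymbol\xi_a^{(1)T}\boldsymbol\xi_{a'}^{(2)}. \tag{B3}
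$$

By Lemma B2, the square of the first term is at most $C\delta^2\ln^2n$.

The second term is the centered block average of $(\Pi p_a)\,\mathbf 1[a_t=a']$. Decompose $\Pi p_a=\mathbb Ep_a+\sum_k\Pi\Delta_{k,a}$. The $k$th summand uses $k+1$ inputs and has norm at most $C\lambda^k$. By Lemma B1(ii) and the triangle inequality, the standard deviation is at most

$$
Cn^{-1/2}\Big(1+\sum_k\sqrt{k+1}\,\lambda^k\Big)\le Cn^{-1/2}.
$$

The third term is bounded in the same way.

For the last term, let $\Sigma_a^{(r)}$ be the covariance matrix of $\boldsymbol\xi_a^{(r)}$. Applying Lemma B1(ii) to $(\boldsymbol u^T\boldsymbol z_t)\mathbf 1[a_t=a]$ for unit vectors $\boldsymbol u$ gives $\|\Sigma_a^{(r)}\|\le CL/n$. By independence, the second moment of the last term is ${\rm Tr}(\Sigma_a^{(1)}\Sigma_{a'}^{(2)})\le Cn_zL^2/n^2$.

Altogether,

$$
\mathbb E\|\widehat G-G\|^2\le C\Big(\delta^2\ln^2n+\frac1n+\frac{\delta^{-q}\ln^3n}{n^2}\Big).
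$$

Substituting $\delta=n^{-2/(2+q)}$ and using Eq. (B2) proves the theorem. ∎

### 4. Proof of Proposition 1

(a) Let $a_t'$ be the outcomes of the second run. Replace $\widehat G$ by the symmetrized average of $\boldsymbol e_{a_t}\boldsymbol e_{a_t'}^T$. This is unbiased because the runs are independent given the inputs. The joint memory state is a mixture of products, and Eq. (1) applies to each factor for every input string. Lemma B1 therefore holds for the pair with $2C_0$ in place of $C_0$. Equation (B2) gives the claim.

(b) Use split-record training with $\delta=n^{-1/(2q)}$. The three random terms of Eq. (B3) then have second moment $O(1/n)$.

The target $y_t=\boldsymbol w_{\rm ex}^T\boldsymbol p_t$ depends on only $\ell$ inputs. It is therefore a combination of the constant and the $\Delta_{k,a}$ with $k<\ell$, so $\Pi y_t=y_t$ for large $n$. The matrix formed by the first term of Eq. (B3) thus annihilates $\boldsymbol w_{\rm ex}$ and drops out of Eq. (B1). That matrix also tends to zero, so $\widehat G\succeq\gamma I/2$ fails with probability $O(1/n)$. ∎

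## Appendix C: The lower bound

We construct a random observable that has a large mean square but is hard to detect. We then place it inside a reservoir and show that it shifts the ideal readout.

### 1. An extremal observable

**Lemma C1.** Suppose $q\ge2$ and $\lambda^{2q}\Phi_q=1$. Let $H=-\sum_j\pi_j\ln\pi_j>0$. For every large even $k$, there are a number $v_k=e^{-kH/q+O(1)}$ and a centered Gaussian Hermitian operator $M$ on $A^{\otimes k}$ with the following properties. If $f(x)={\rm Tr}(Mx)$ and $\mathcal C$ is the covariance operator of $f$ in $L^2(\nu^{\otimes k})$, then

$$
\Pr[\|M\|>1]\le2d^{-k},\qquad\lambda^{2k}\,{\rm Tr}\,\mathcal C\ge k^{-C}v_k,\qquad\lambda^{2k}\|\mathcal C\|_2\le2v_k^{1+q/2}.
$$

*Proof.*

*Step 1: choose a type.* Let $\sigma$ attain Eq. (2), with eigenbasis $|i\rangle$. The numbers $Q(j,i,i')=\pi_j|\langle i|B_j|i'\rangle|^2$ form a probability distribution that is symmetric in $i,i'$.

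Round $(k/2)Q$ to a nonnegative integer array that sums to $k/2$ and vanishes wherever $Q$ does. Add its transpose in $i,i'$. The resulting counts are symmetric, sum to $k$, and differ from $kQ$ by $O(1)$. The corresponding empirical distribution $Q'$ has relative entropy $D(Q'\|Q)=O(k^{-2})$. By the method of types [18], $k$ independent draws from $Q$ have exactly these counts with probability at least

$$
(k+1)^{-d^4}e^{-kD(Q'\|Q)}\ge k^{-C}.
$$

Let $S$ be the set of words $J$ with the prescribed counts of $j$. Let $P$ project onto the basis strings with the prescribed counts of $i$, which equal those of $i'$. Then $\sigma_kP=sP$ for a scalar $s>0$.

All $J\in S$ have the same eigenvalue $\kappa_J=\kappa$ and the same probability $\pi_J=\omega=\kappa^q/\Phi_q^k$. The type estimate and normalization give

$$
\omega\sum_{J\in S}\|PB_JP\|_2^2\ge k^{-C},\qquad\omega|S|\le1. \tag{C1}
$$

Set $v_k=\lambda^{2k}\kappa$. Then $v_k^q=\omega=e^{-kH+O(1)}$.

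*Step 2: bound the operator norm.* With $u=4k\ln d$ and independent standard normal variables $\zeta_J$, define

$$
M=\sqrt{\frac\omega{su}}\sum_{J\in S}\zeta_J\,PB_JP .
$$

The optimality condition (A1), raised to the $k$th tensor power, gives

$$
\mathbb EM^2\preceq\frac1{su}P\Big(\sum_J\pi_JB_J^2\Big)P=\frac{P\sigma_kP}{su}=\frac Pu .
$$

A Hermitian Gaussian series in dimension $d^k$ has norm above $1$ with probability at most $2d^k\exp[-1/(2\|\mathbb EM^2\|)]$ [19]. This is at most $2d^{-k}$.

*Step 3: bound the mean square.* On the space of Hermitian operators, let $\mathcal P$ be the orthogonal projector $X\mapsto PXP$. Let $\mathcal S$ project onto the span of $\{B_J\}_{J\in S}$, and put $\mathcal K=\mathcal F_\sigma^{\otimes k}$.

The operator $\sigma_k^{1/4}M\sigma_k^{1/4}=\sqrt s\,M$ has covariance $\Gamma=(\omega/u)\mathcal{PSP}$. By Eq. (A2), $\mathcal C$ has the same nonzero spectrum as $\Gamma^{1/2}\mathcal K\Gamma^{1/2}$. Since $\mathcal K\succeq\kappa\mathcal S$,

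$$
{\rm Tr}\,\mathcal C\ge\frac{\kappa\omega}u{\rm Tr}\big[(\mathcal{SPS})^2\big]\ge\frac\kappa u\,\frac{(\omega\,{\rm Tr}\,\mathcal{SP})^2}{\omega|S|}\ge\kappa k^{-C}.
$$

The last step uses ${\rm Tr}\,\mathcal{SP}=\sum_{J\in S}\|PB_JP\|_2^2$ and Eq. (C1).

*Step 4: bound the covariance.* We have $\|\Gamma\|\le\omega$ and ${\rm Tr}\,\Gamma\le\omega|S|\le1$, so $\|\Gamma\|_2\le\sqrt\omega$. Split $\mathcal K=\mathcal K_\le+\mathcal K_>$ according to whether an eigenvalue is at most $\kappa$ or larger. Because $q\ge2$,

$$
\|\mathcal K_>\|_2^2\le\kappa^{2-q}\sum_J\kappa_J^q=\kappa^2/\omega .
$$

Hence $\|\mathcal C\|_2\le\kappa\|\Gamma\|_2+\|\Gamma\|\,\|\mathcal K_>\|_2\le2\kappa\sqrt\omega$. Multiplying by $\lambda^{2k}$ gives the last claim. ∎

### 2. Reduction to testing

We use the following standard argument. Let $\mathbb P_0$ be the law of the data under one reservoir, whose excess error is $\mathcal E_0$. Let $\mathbb P_1$ be a mixture of the laws under alternative reservoirs, with $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le K$. Suppose that every readout with $\mathcal E_0<\Delta^2$ has excess error at least $\Delta^2$ on all the alternatives. Then

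$$
\mathcal R_n\ge\Delta^2/(4K). \tag{C2}
$$

To see this, let $E$ be the event $\mathcal E_0(\widehat{\boldsymbol w})\ge\Delta^2$. If $\mathbb P_0(E)\ge1/(4K)$, we are done. Otherwise Cauchy–Schwarz gives $\mathbb P_1(E)\le1/2$, and the average error on the alternatives is at least $\Delta^2/2$.

From now on the outcomes are $\pm1$. With $g=\mathbb E[a_t\mid\text{inputs}]$, a readout predicts

$$
\boldsymbol w^T\boldsymbol p_t=\tfrac12(w_++w_-)+\tfrac12(w_+-w_-)\,g. \tag{C3}
$$

### 3. Proof of Theorem 2

*The bound $c/n$.* Take the memoryless measurements $(I\pm r\mathcal O)/2$, with $r=1/2$ and $r=1/2+1/(4\sqrt n)$. Both have $G\succeq(V/8)I$. Here $g=rh$, and a readout with slope $\beta$ in Eq. (C3) has excess error at least $(\beta-1/r)^2V/4$. The two values of $1/r$ differ by at least $c/\sqrt n$, and we may take $K=(1+1/(12n))^n\le2$. Equation (C2) applies.

*The reservoir.* Now let $\lambda\ge\lambda_c$, so that $q=q_\lambda\ge2$ and Lemma C1 applies. Put $\epsilon=\sqrt{8\gamma/V}\le1/4$. Among the lengths covered by the lemma, let $k$ be the smallest with

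$$
nv_k^{1+q/2}\le\lambda^2/4. \tag{C4}
$$

For large $n$, we then have $k=\Theta(\ln n)$ and $v_k\ge c\,n^{-2/(2+q)}$.

Fix $M$ with $\|M\|\le1$. The memory is either idle or holds between $1$ and $k-1$ inputs, so its dimension is at most $d^k$. At each step the reservoir independently draws one of three modes.

- **Probe**, with probability $\epsilon$. Measure the current input with $(I\pm\mathcal O)/2$, output the result, and become idle.
- **Start**, with probability $\epsilon$. Clear the memory and store the current input.
- **Continue**, with probability $1-2\epsilon$. If idle, discard the input. Otherwise append it to the stored inputs. If this makes $k$ inputs, measure them with $(I\pm M)/2$, output the result, and become idle.

When no output is specified, the output is a fair random sign. After each step, the memory is reset to idle with probability $1-\lambda$. Equation (1) therefore holds.

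A measurement of $M$ requires one start, then $k-1$ continues, and no reset in between. Hence

$$
g=\epsilon(h+F),\qquad F=[(1-2\epsilon)\lambda]^{k-1}f .
$$

The reference reservoir has $M=0$.

*Admissibility.* Write a prediction as $\beta_0+\beta_1(h+F)$, so that $\|\boldsymbol w\|^2=2(\beta_0^2+\beta_1^2/\epsilon^2)$. For large $n$ we have $|F|\le\lambda^{k-1}\le\sqrt V/2$, uniformly in $\epsilon$. Thus

$$
\boldsymbol w^TG\boldsymbol w=\|\beta_0+\beta_1(h+F)\|^2\ge\tfrac14(\beta_0^2+\beta_1^2V)\ge\frac{\epsilon^2V}8\|\boldsymbol w\|^2=\gamma\|\boldsymbol w\|^2 .
$$

*The alternatives.* Draw $M$ from Lemma C1, conditioned on the event

$$
\mathcal G=\big\{\|M\|\le1,\ \ \|f\|^2\ge\tfrac12{\rm Tr}\,\mathcal C,\ \ \langle f,h\rangle\ge0\big\},
$$

where $h$ acts on the last input. Since $f$ is Gaussian, $\mathbb E\|f\|^4\le3({\rm Tr}\,\mathcal C)^2$. By the Paley–Zygmund inequality, the second condition has probability at least $1/12$. The symmetry $M\to-M$ then gives $\Pr(\mathcal G)\ge1/24-2d^{-k}\ge1/25$ for large $n$.

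*Indistinguishability.* Give the learner all modes and inputs from time $2-k$ to time $n$, but not the resets. This can only help.

Call a window a *candidate* if its modes are one start followed by $k-1$ continues. Candidates are disjoint, and some number $N\le n$ of them end during the record. Given the modes and inputs, the outcomes are independent. Only those at the ends of candidates depend on $M$, and their means are $\lambda^{k-1}f(x_t)$.

The likelihood ratio against $M=0$ is therefore

$$
\mathsf L_M=\prod_{\text{candidates}}\big(1+\lambda^{k-1}a_tf(x_t)\big).
$$

For $M,M'\in\mathcal G$, and with $\theta=N\lambda^{2k-2}$,

$$
\mathbb E_0[\mathsf L_M\mathsf L_{M'}\mid\text{modes}]=\big(1+\lambda^{2k-2}\langle f,f'\rangle\big)^N\le e^{\theta\langle f,f'\rangle}.
$$

Lemma C1 and Eq. (C4) give $\theta\|\mathcal C\|_2\le1/2$. Let $c_i$ be the eigenvalues of $\mathcal C$. For independent, unconditioned $f$ and $f'$,

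$$
\mathbb E\,e^{\theta\langle f,f'\rangle}=\prod_i(1-\theta^2c_i^2)^{-1/2}\le e^{\theta^2\|\mathcal C\|_2^2}\le e^{1/4}.
$$

Conditioning both copies on $\mathcal G$ costs a factor of at most $25^2$. We may thus take $K=625e^{1/4}$.

*Separation of the readouts.* The reference reservoir has $\mathcal E_0=\beta_0^2+(\beta_1-1)^2V$, with optimum $(\beta_0,\beta_1)=(0,1)$. For an alternative, $\sqrt{\mathcal E_M}$ is the distance from the prediction to the projection of $h$ onto ${\rm span}\{1,h+F\}$.

At $(0,1)$ the residual is $F$. Projecting it onto $h+F$, and using $\langle F,h\rangle\ge0$ and $\|h+F\|\le2$, gives

$$
\sqrt{\mathcal E_M(0,1)}\ge\frac{\langle F,h+F\rangle}{\|h+F\|}\ge\frac{\|F\|^2}2 .
$$

Moving from $(0,1)$ to $(\beta_0,\beta_1)$ changes the prediction by at most $\sqrt{\mathcal E_0}+|\beta_1-1|\,\|F\|\le2\sqrt{\mathcal E_0}$ in norm. Every readout and every $M\in\mathcal G$ therefore satisfy

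$$
\sqrt{\mathcal E_M}+2\sqrt{\mathcal E_0}\ge3\Delta,\qquad\Delta=\tfrac1{12}[(1-2\epsilon)\lambda]^{2k-2}\,{\rm Tr}\,\mathcal C .
$$

Equation (C2) and Lemma C1 now give

$$
\mathcal R_n\ge c\,\Delta^2\ge c\,(1-2\epsilon)^{4k}k^{-C}v_k^2 .
$$

Finally, $(1-2\epsilon)^{4k}\ge e^{-12\epsilon k}\ge n^{-C\sqrt\gamma}$ and $v_k^2\ge c\,n^{-4/(2+q)}$. This proves the theorem. ∎

## Appendix D: Windowed Online Training

We prove Theorem 3 with one reservoir for short windows and another for long ones. All estimates in probability below are uniform in $k$.

### 1. Two reservoirs

The first reservoir is a delay line with $k$ cells. With probability $1/2$ it measures the current input with $(I\pm\mathcal O)/2$ and shifts $\bar\rho$ into the line. Otherwise it makes the same measurement on the oldest cell and shifts the current input in. After each step, all cells are reset together to $\bar\rho^{\otimes k}$ with probability $1-\lambda$.

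The second reservoir is memoryless and measures $(I\pm\mathcal O/2)/2$. In both cases

$$
g=\tfrac12h(\rho_t)+\eta\,h(\rho_{t-k}),
$$

with $\eta=\lambda^k/4$ for the first and $\eta=0$ for the second. Both satisfy Eq. (1) and $G\succeq(V/8)I$. The ideal slope in Eq. (C3) obeys $1/\beta_{\rm ex}=1/2+2\eta^2$. A readout with slope $\beta\ne0$ has

$$
\mathcal E\ge\frac V4(\beta-\beta_{\rm ex})^2\ge\frac V4\min\Big\{\frac12,\Big|\frac1\beta-\frac1{\beta_{\rm ex}}\Big|\Big\}^2. \tag{D1}
$$

### 2. The OT slope

Let $\boldsymbol a$ be the vector of outcomes and $\boldsymbol y_c$ the vector of centered labels. The range of $\Pi_k$ contains the constant vector and $\boldsymbol y$. Let $\Pi'$ project onto their orthogonal complement within that range.

Put $\hat r=\boldsymbol y_c^T\boldsymbol a/\|\boldsymbol y_c\|^2$. Lemma B1 gives $\hat r=1/2+O_P(n^{-1/2})$ and $\|\boldsymbol y_c\|^2=nV(1+o_P(1))$.

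OT regresses $\boldsymbol y$ on the constant and on $\Pi_k\boldsymbol a$, whose centered part is $\hat r\boldsymbol y_c+\Pi'\boldsymbol a$. Its slope thus satisfies $1/\hat\beta=\hat r+\|\Pi'\boldsymbol a\|^2/(\hat r\|\boldsymbol y_c\|^2)$. Consequently,

$$
\frac1{\hat\beta}-\frac1{\beta_{\rm ex}}=(2+o_P(1))\frac{\|\Pi'\boldsymbol a\|^2}{nV}-2\eta^2+O_P(n^{-1/2}). \tag{D2}
$$

Let $k_0$ be the largest integer with $(d/\lambda)^{2k_0}\le n/\ln^2n$. Then

$$
\lambda^{2k_0}\ge n^{-\alpha_{\rm OT}/2},\qquad\frac{d^{2k_0}}n\ge\frac{c\,n^{-\alpha_{\rm OT}/2}}{\ln^2n}. \tag{D3}
$$

Both right-hand sides dominate $n^{-1/2}$, because $\alpha_{\rm OT}<1$.

For $k\le k_0$, let $\boldsymbol\psi_t$ list an orthonormal basis of the $d^{2k}$-dimensional space of linear functions of $x_t$. For one input from a pure-state 2-design, the squared length of this vector is $1+d(d+1)\|\rho-I/d\|_2^2=d^2$. Hence $\|\boldsymbol\psi_t\|^2=d^{2k}$.

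Within each residue class of $t$ modulo $k$, the $\boldsymbol\psi_t$ are independent. For a class of $N$ terms, the matrix Chernoff bound [19] gives $\sum\boldsymbol\psi_t\boldsymbol\psi_t^T\succeq NI/2$, except with probability $d^{2k}\exp[-N/(8d^{2k})]$. Since $d^{2k_0}\le n^{1-c}$, a union bound shows that

$$
\sum_{t=1}^n\boldsymbol\psi_t\boldsymbol\psi_t^T\succeq\frac n2I \tag{D4}
$$

with probability tending to one.

### 3. Proof of Theorem 3

*Short windows, $k\le k_0$.* Use the delay line. The input $\rho_{t-k}$ lies outside the window, so $\boldsymbol\psi_t(a_t-y_t/2)$ has mean zero. Equation (D4) and Lemma B1 give

$$
\|\Pi'\boldsymbol a\|^2\le\|\Pi_k(\boldsymbol a-\boldsymbol y/2)\|^2\le\frac2n\Big\|\sum_t\boldsymbol\psi_t(a_t-y_t/2)\Big\|^2=O_P(kd^{2k})=O_P\Big(\frac{n\lambda^{2k}}{\ln n}\Big).
$$

The term $-2\eta^2$ therefore dominates Eq. (D2). With probability tending to one, the left side has modulus at least $\lambda^{2k_0}/16$.

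*Long windows, $k>k_0$.* Use the memoryless reservoir. The range of $\Pi_k$ contains that of $\Pi_{k_0}$. By Eq. (D4), the rank $r'$ of $\Pi'$ is at least $d^{2k_0}-2$ with probability tending to one.

Given the inputs, the entries of $\boldsymbol a-\boldsymbol y/2$ are independent, centered and bounded, with variances at least $3/4$. Thus $\|\Pi'\boldsymbol a\|^2=\|\Pi'(\boldsymbol a-\boldsymbol y/2)\|^2$ has conditional mean at least $3r'/4$ and conditional variance at most $Cr'$. By Chebyshev's inequality, it exceeds $r'/2$ with probability tending to one. The left side of Eq. (D2) is then at least $c\,d^{2k_0}/n$, again with probability tending to one.

In both cases, Eqs. (D1) and (D3) give $\mathbb E\,\mathcal E(\widehat{\boldsymbol w}_{\rm OT})\ge c\,n^{-\alpha_{\rm OT}}/\ln^4n$. ∎
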